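\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\PUC}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\MC}{\mathsf{C}}
\newcommand{\MD}{\mathsf{D}}
\newcommand{\MH}{\mathsf{H}}
\newcommand{\MT}{\mathsf{T}}
\newcommand{\ee}{\bs{e}}
\newcommand{\je}{\bs{j}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\tL}{\bs{L}}
\newcommand{\imu}{\mathrm{i}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eff}{\mathrm{eff}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{What a Fast Fourier Transform Based Method Computes at Infinite
Contrast: the Exact Limit for Box-Shaped Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Limit of an FFT Based Method at Infinite Contrast}
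\institute{}
\maketitle

\begin{abstract}
We determine the fine-grid limit of the Moulinec--Suquet discretization of
scalar conduction, on odd grids, when the phase contrast is infinite or
exponentially large in the resolution. For an axis-parallel box-shaped pore in
any dimension $d\ge2$, and for the related channel and strut lattices, the
discrete currents converge strongly, but to the current of a different
material. Each face of the pore acquires a cap of macroscopic size in which no
current flows normal to that face. We give the caps explicitly; for a small
square void they asymptotically fill the circumscribed circle. A companion
theorem covers a highly conducting box with edges shorter than half the period.
The proofs rest on tridiagonal matrices for which the spectral derivative obeys
an exact Leibniz rule. For the benchmark of square voids with volume fraction
$1/4$, the computed conductivity converges to a value between $0.519$ and
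$0.567$, whereas the exact one is $1/\sqrt3\approx0.577$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Images of microstructures often contain a phase that does not conduct at all,
or one that conducts almost perfectly. A standard tool for computing with such
images is the Fast Fourier Transform based method of Moulinec and
Suquet~\cite{MS94}. Zeman et al.~\cite{Zeman10} interpreted it as trigonometric
collocation. Vond\v{r}ejc, Zeman and Marek~\cite{VZM11} then showed that its
non-symmetric linear system is a minimization problem over a subspace of
discrete gradients, and hence is solvable by Conjugate Gradients at any finite
contrast. For coefficients bounded above and below, the discrete solutions
converge to the correct limit under grid
refinement~\cite{VZM14,Schneider15,YeChung}, and rates are known for
discontinuous coefficients~\cite{Schneider23}.

Infinite contrast has been studied mainly through the behavior of the solvers.
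Special iterations~\cite{MMS01} and modified Green
operators~\cite{Willot14} were designed for it. Moulinec, Suquet and
Milton~\cite{MSM18} observed, for a square inclusion, that the discretization
changes the convergence of the iterations. Schneider~\cite{Schneider20} proved
that the undiscretized scheme converges linearly for regular pores, whereas the
Moulinec--Suquet discretization is regarded as unstable for porous
media~\cite{Schneider20,GBS26}. To our knowledge, these works leave open whether
the exact discrete solutions have a limit, and which problem such a limit
solves.

We answer both questions for scalar conduction, grids with an odd number $N$ of
nodes per edge, and the axis-parallel geometries of
Section~\ref{sec:setting}. Consider, for instance, the void $(-a,a)^2$ in the
periodic cell $(-\pi,\pi)^2$. The discrete currents converge strongly to the
current of a medium which differs from the given one in the four caps between
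the square and the curve
\begin{equation}\label{eq:curve}
\cos x_1+\cos x_2=2\cos a .
\end{equation}
In each cap, this medium conducts only parallel to the adjacent side of the
square. Theorem~\ref{thm:pore} gives the limit for rectangular pores, channels
and strut lattices in every dimension $d\ge2$. It also covers the pore
conductivities $\exp(-2\gamma N)$, $\gamma>0$, which produce a one-parameter
family of limit media. Theorem~\ref{thm:rigid} treats a highly conducting box
with edges shorter than half the period. All results concern exact solutions of
the discrete equations.

The main tool, developed in Section~\ref{sec:interface}, is a tridiagonal
matrix commuting with the part of the spectral derivative that couples the two
phases. The idea of such commuting operators is due to Slepian and his
co-workers, see~\cite{Slepian78}. The closest instances known to us are those of
Gr\"unbaum~\cite{Grunbaum82} for the Hilbert matrix, and of Katsevich and
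Tovbis~\cite{KT16} for the Hilbert transform between adjacent intervals. The
limit theorems are proved in Section~\ref{sec:limit}, evaluated for squares and
cubes in Section~\ref{sec:example}, and discussed in
Section~\ref{sec:conclusions}.

As for notation, vectors and tensors are set in bold, and
$\alpha,\beta,\nu\in\{1,\dots,d\}$ label the coordinates. The indicator of a set
$A$, and multiplication by it, are written $\chi_A$. We denote the mean over the
cell by $\langle f\rangle$ and put $(f,g)=\langle fg\rangle$,
$\|f\|^2=(f,f)$. A grid function is identified with the function that is
constant on the voxel centered at each node. The arrows $\to$ and
$\rightharpoonup$ then refer to strong and weak convergence in $L^2$. Matrices
act on smooth functions through their nodal values. The letter $c$ stands for
positive constants independent of $N$.

\section{Problem setting}\label{sec:setting}

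Let $\PUC=(-\pi,\pi]^d$, $d\ge2$, be regarded as a torus. For a conductivity
$\tL$ and a macroscopic field $\ee^0\in\mathbb{R}^d$, the cell problem is
\[
\nabla\times\ee=\bs0,\qquad \nabla\cdot\je=0,\qquad \je=\tL\ee,\qquad
\langle\ee\rangle=\ee^0 .
\]
Fix $a_1,\dots,a_d\in(0,\pi)$ and cut the cell into the $2^d$ blocks
\[
\PUC_P=\{\x:\ |x_\alpha|<a_\alpha\text{ if and only if }\alpha\in P\},
\qquad P\subset\{1,\dots,d\}.
\]
We abbreviate $\chi_{\PUC_P}$ to $\chi_P$. Let $\cP$ be a non-empty family of
index sets that is closed under taking supersets and whose members have at least
two elements. The inclusion and the matrix phase are
\begin{equation}\label{eq:geometry}
Q=\bigcup_{P\in\cP}\PUC_P,\qquad S=\PUC\setminus Q .
\end{equation}
The main case is $\cP=\{\{1,\dots,d\}\}$, in which $Q$ is the box
$\prod_\alpha(-a_\alpha,a_\alpha)$. For $d=3$, the other choices give one, two
or three crossing channels; with three, $S$ is an open-cell lattice of struts.
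For $P\in\cP$, the set
\[
\partial P=\{\alpha\in P:\ P\setminus\{\alpha\}\notin\cP\}
\]
lists the directions in which the block $\PUC_P$ borders on $S$.

We shall meet degenerate conductivities
$\tL=\diag(\chi_{\Omega_1},\dots,\chi_{\Omega_d})$ with open sets
$\Omega_\alpha$. Let $\cG(\tL)$ be the $L^2$-closure of
$\{\tL\nabla u: u\in C^\infty(\PUC)\}$. The \emph{current} $\je$ of this medium
is the element of least norm in $\tL\ee^0+\cG(\tL)$, or equivalently the only
element of that affine space orthogonal to $\cG(\tL)$. The effective tensor is
defined by
\begin{equation}\label{eq:effective}
\ee^0\cdot\tL_\eff\,\ee^0=\|\je\|^2=\ee^0\cdot\langle\je\rangle .
\end{equation}
The physical porous medium is $\chi_S\bs I$, and we write $\tL^{\rm por}_\eff$
for its effective tensor.

\subsection{Discretization by trigonometric polynomials}

Let $N$ be odd, $h=2\pi/N$, and let the nodes be the points of
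$h\mathbb{Z}^d$ in $\PUC$. In one dimension, the matrix $\MD$ differentiates the
trigonometric interpolant of degree at most $(N-1)/2$. It is skew-symmetric,
$\|\MD\|\le N/2$, and its off-diagonal entries are
\begin{equation}\label{eq:D}
\MD_{jk}=\frac{(-1)^{j-k}}{2\sin((j-k)h/2)} .
\end{equation}
A subscript $\alpha$ indicates that a one-dimensional operator acts in the
variable $x_\alpha$. We put $\nabla_N=(\MD_1,\dots,\MD_d)$ and denote its range
by $\cE_N$.

Let $L_N>0$ be the nodal conductivity and $\mathsf{P}_{\cE}$ the orthogonal
projection onto $\cE_N$. The Moulinec--Suquet system with reference conductivity
$\lambda$ is $\ee_N+\lambda^{-1}\mathsf{P}_{\cE}(L_N-\lambda)\ee_N=\ee^0$. As
shown in~\cite{VZM11}, its solution is the minimizer in
\begin{equation}\label{eq:discrete}
\ee^0\cdot\tL_{\eff,N}\,\ee^0=\min_{\ee\in\ee^0+\cE_N}(L_N\ee,\ee).
\end{equation}
We take~\eqref{eq:discrete} as the definition of the scheme also at infinite
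contrast. We set $L_N=1$ at the nodes in $S$, and either $L_N=\eta_N$ or
$L_N=1/\eta_N$ at the nodes in $Q$, where
\begin{equation}\label{eq:gamma}
0\le\eta_N\le1,\qquad
\frac1{2N}\ln\frac1{\eta_N}\to\gamma\in(0,\infty] .
\end{equation}
Voids and perfect conductors correspond to $\eta_N=0$ and $\gamma=\infty$. For
the latter, the minimum is taken over fields vanishing at the nodes in $Q$. For
voids the minimizer need not be unique, but the current $\je_N=L_N\ee_N$ is.

\section{The spectral derivative across an interface}\label{sec:interface}

In this section we work on the circle, with a fixed $a\in(0,\pi)$ and large $N$.
A node is \emph{inner} if $|x|<a$ and \emph{outer} otherwise; the indicators
are $\chi_\inn$ and $\chi_\out$. The two groups are separated by the midpoints
$\pm a_N$ of two grid edges, with $a_N=a+O(h)$. Our aim is to describe the
coupling
\[
\MC=\chi_\out\MD\chi_\inn,\qquad \MC^*=-\chi_\inn\MD\chi_\out .
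\]

\begin{definition}\label{def:T}
Let $q$ be a real trigonometric polynomial of degree at most two, and let
$\tilde q$ arise from $q$ by multiplying its second harmonics by $\cos(h/2)$. We
define the symmetric matrix $\MT[q]$ by
\[
(\MT[q]f)(x)=\tfrac14q(x+\tfrac h2)f(x+h)+\tfrac12\tilde q(x)f(x)
+\tfrac14q(x-\tfrac h2)f(x-h).
\]
With $s(x)=\cos x-\cos a$ and $s_N(x)=\cos x-\cos a_N$, we put
$\MT=\MT[s_N^2]$.
\end{definition}

By Taylor expansion,
\begin{equation}\label{eq:Tlocal}
(\MT[q]f)(x)=\frac14\sum_\pm q(x\pm\tfrac h2)\bigl(f(x)+f(x\pm h)\bigr)
+\epsilon_q(x)f(x),\qquad \epsilon_q=O(h^2).
\end{equation}
In terms of the Euclidean product of nodal vectors, this gives
\begin{equation}\label{eq:Tform}
f\cdot\MT[q]f=\frac14\sum_xq(x+\tfrac h2)\bigl(f(x)+f(x+h)\bigr)^2
+O(h^2)\,f\cdot f .
\end{equation}
Thus $\MT[q]$ approximates multiplication by $q$. Unlike nodal multiplication,
it causes no aliasing.

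\begin{lemma}\label{lem:leibniz}
It holds that $\MD\MT[q]-\MT[q]\MD=\MT[q']$.
\end{lemma}

\begin{proof}
Write $q=\sum_{|l|\le2}q_le^{\imu lx}$ and put $\kappa_0=\kappa_{\pm1}=1$,
$\kappa_{\pm2}=\cos(h/2)$. Reading Definition~\ref{def:T} for all real $x$, we
obtain
\[
\MT[q]e^{\imu kx}=\frac12\sum_lq_l\bigl[\cos((k+l/2)h)+\kappa_l\bigr]
e^{\imu(k+l)x}.
\]
Suppose that $|k|<N/2<|k+l|$. Then $|k+l/2|h=\pi$ if $|l|=1$, and
$|k+l/2|h=\pi\pm h/2$ if $|l|=2$. In both cases the bracket vanishes. Hence
$\MT[q]$ maps the trigonometric polynomials of degree at most $(N-1)/2$ into
themselves. On this space $\MD$ is the ordinary derivative, and the claim is
the product rule.\qed
\end{proof}

The off-diagonal entries of $\MT$ vanish on the two edges at $\pm a_N$ and are
positive on all other edges. So $\MT$ splits into an inner and an outer Jacobi
matrix, each with simple spectrum. Let $f_0,\dots,f_{n_\inn-1}$ and
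$g_0,\dots,g_{n_\out-1}$ be their eigenvectors, of Euclidean length one and
ordered by increasing eigenvalue. Put $n=\min(n_\inn,n_\out)$.

\begin{lemma}\label{lem:svd}
For $m<n$, the vectors $f_m$ and $g_m$ have the same eigenvalue $t_m$ and, after
a choice of signs,
\[
\MC f_m=\sigma_mg_m,\qquad \MC^*g_m=\sigma_mf_m,\qquad \sigma_m>0 .
\]
The eigenvectors with $m\ge n$ are annihilated by $\MC$ and $\MC^*$. Moreover,
\begin{equation}\label{eq:endpoint}
\sigma_m|\Delta_m|=\tfrac12\sin a_N\,
\bigl|f_m(a_N-\tfrac h2)\,g_m(a_N+\tfrac h2)\bigr|
\end{equation}
with numbers $\Delta_m$ satisfying $\Delta_m\ge t_m-ch^2$ and $|\Delta_m|\le c$.
\end{lemma}

\begin{proof}
Since $(s_N^2)'$ also vanishes at $\pm a_N$, the matrix $\MT[(s_N^2)']$ does not
couple inner and outer nodes. Lemma~\ref{lem:leibniz} therefore gives
$\MC\MT=\MT\MC$.

Number the nodes $x_k=kh$ consecutively in $(-a_N,2\pi-a_N)$. The numbers
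$\xi_k=\cot((x_k+a_N)/2)$ decrease with $k$, and
\[
\sin\frac{x_j-x_k}2=\sin\frac{x_j+a_N}2\,\sin\frac{x_k+a_N}2\;(\xi_k-\xi_j).
\]
Let $f\ne0$ be an inner vector with $\MC f=0$. By~\eqref{eq:D} and partial
fractions, there are weights $\omega_k>0$ such that
$\sum_k(-1)^kf(x_k)\,\omega_kR(\xi_k)=0$ for every polynomial $R$ of degree less
than $n_\out$. The sequence $(-1)^kf(x_k)$ then has at least $n_\out$ sign
changes, as otherwise some such $R$ would match its signs. By the oscillation
theorem for Jacobi matrices~\cite{GK02}, $(-1)^kf_m(x_k)$ has exactly $m$ sign
changes. Hence $\MC f_m\neq0$ for $m<n$, and likewise $\MC^*g_m\ne0$.

It follows that the $n$ lowest eigenvalues of the larger block are eigenvalues
of the smaller one, and so they make up its whole spectrum. As both spectra are
simple, the assertions on $\MC$ and $\MC^*$ follow.

The matrix $\MT[s_N]$ does not couple inner and outer nodes either. Applying
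Lemma~\ref{lem:leibniz} to it, we find
\[
\sigma_m\Delta_m=g_m\cdot\MT[s_N']f_m,\qquad
\Delta_m:=f_m\cdot\MT[s_N]f_m-g_m\cdot\MT[s_N]g_m .
\]
Only the two edges at $\pm a_N$ contribute to $g_m\cdot\MT[s_N']f_m$. The
reflection $x\mapsto-x$ commutes with $\MT$ and anticommutes with $\MC$, so one
of $f_m,g_m$ is even and the other is odd. As $s_N'=-\sin x$ is odd, the two
contributions are equal, which proves~\eqref{eq:endpoint}. Finally, $s_N$ is
positive on the inner arc, negative on the outer arc, and $|s_N|\ge s_N^2/2$.
The bounds on $\Delta_m$ now follow from~\eqref{eq:Tform}.\qed
\end{proof}

\begin{definition}\label{def:phi}
Let $\tau_*=1-|\cos a|$. For $0\le\tau\le\tau_*$ we put
\begin{equation}\label{eq:phi}
\varphi(\tau)=\frac1\pi\int_0^\pi
\arcosh\max\Bigl(1,\frac{\tau}{|\cos x-\cos a|}\Bigr)\,\mathrm{d}x ,
\end{equation}
and for $\tau>\tau_*$ we put $\varphi(\tau)=\infty$. The \emph{depth} of a point
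$x$ is $\Phi(x)=\varphi(|s(x)|)$.
\end{definition}

The function $\varphi$ is continuous and strictly increasing on $[0,\tau_*]$,
with $\varphi(0)=0$. It is the decay rate of the singular values. To show this
we use the familiar asymptotics of recurrences with slowly varying
coefficients, cf.~\cite{KVA99}, and prove the version that we need.

\begin{lemma}\label{lem:decay}
We have $t_{n-1}\to\tau_*^2$. For fixed $\tau$, and uniformly in $m<n$,
\begin{align}
\sigma_m&\ge e^{-N\varphi(\tau)-o(N)}&&\text{if }t_m\le\tau^2,\quad
0<\tau<\tau_*,\label{eq:lower}\\
\sigma_m&\le e^{-N\varphi(\tau)+o(N)}&&\text{if }t_m\ge\tau^2,\quad
0<\tau\le\tau_*.\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:Tform}, the spectrum of each block lies between $-ch^2$ and
$\max s^2+o(1)$, the maximum being taken over its arc. Smooth test functions
concentrated near $0$ or $\pi$ show that the largest eigenvalues tend to
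$(1-\cos a)^2$ and $(1+\cos a)^2$. The smaller of these two eigenvalues is
$t_{n-1}$, which proves the first claim.

Let $f$ be $f_m$ or $g_m$, and let $t=t_m$. Denote by $F_1,F_2,\dots$ the values
of $f$ on the half-arc leading from $a_N$ to $0$ or to $\pi$, respectively. Let
$p_k$ be the value of $s_N^2$ midway between the $k$-th and the next node. The
$p_k$ increase, $p_0=0$, and~\eqref{eq:Tlocal} reads
\begin{equation}\label{eq:recurrence}
p_k(F_k+F_{k+1})+p_{k-1}(F_{k-1}+F_k)=4(t-\epsilon_k)F_k,\qquad
\epsilon_k=O(h^2).
\end{equation}
In particular $F_1\neq0$. By parity, $N^{-1/2}\le\max_k|F_k|\le1$. Let
$\hat\varphi(\tau)$ be the part of~\eqref{eq:phi} that comes from $(0,a)$ or
$(a,\pi)$, respectively. In view of~\eqref{eq:endpoint}, it suffices to
prove~\eqref{eq:lower} and~\eqref{eq:upper} with $|F_1|$ and $\hat\varphi$ in
place of $\sigma_m$ and $\varphi$.

Let $t\le\tau^2$ and fix a small $\delta>0$. For $kh\le\delta$, one step
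of~\eqref{eq:recurrence} increases $\max(|F_k|,|F_{k-1}|)$ at most by the factor
$c/(kh)^2$. These steps together contribute at most
$\exp(cN\delta\ln(1/\delta))$. For $kh>\delta$, the transfer matrix
of~\eqref{eq:recurrence} differs by $O(h)$ from
\[
M=\begin{pmatrix}4\max(t,0)/s(x)^2-2&\ -1\\1&\ 0\end{pmatrix},
\]
where $x$ is the $k$-th node. The spectral radius of $M$ is at most
$\varrho(x)=\exp\bigl(2\arcosh\max(1,\tau/|s(x)|)\bigr)$. Schur
triangularization gives $\|M^\ell\|\le c_\delta\ell\varrho(x)^\ell$. For fixed
$\ell$ and large $N$, a product of $\ell$ consecutive transfer matrices thus has
norm at most $2c_\delta\ell\varrho(x)^\ell$. Multiplying these bounds and
passing to the Riemann integral, we get
\[
\frac1N\ln\frac{\max_k|F_k|}{|F_1|}\le\hat\varphi(\tau)
+\frac{\ln(2c_\delta\ell)}{\ell}+c\,\delta\ln\frac1\delta+o(1).
\]
Letting $\ell\to\infty$ and then $\delta\to0$ proves~\eqref{eq:lower}.

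Let now $t\ge\tau^2$ and fix $0<\tau'<\tau$, so that $t-\epsilon_k\ge\tau'^2$
for large $N$. As long as $p_k\le\tau'^2$, define $R_k\ge1$ by
$p_k(2+R_k+1/R_k)=4\tau'^2$. Then $\ln R_k=2\arcosh(\tau'/\sqrt{p_k})$, and
$R_k$ decreases with $k$. We claim that $F_{k+1}/F_k\ge R_k$. For $k=1$ this is
clear from~\eqref{eq:recurrence}. If it holds for $k-1$, then
\[
p_k\Bigl(1+\frac{F_{k+1}}{F_k}\Bigr)\ge4\tau'^2-p_k\Bigl(1+\frac1{R_k}\Bigr)
=p_k(1+R_k).
\]
Hence $|F_1|\le\prod_kR_k^{-1}\le\exp(-N\hat\varphi(\tau')+o(N))$. Letting
$\tau'\to\tau$ proves~\eqref{eq:upper}.\qed
\end{proof}

The next lemma is all that we shall use from this section. A bound of the form
$e^{-N\varphi(\tau)+o(N)}$ with $\varphi(\tau)=\infty$ means that the quantity
vanishes for large~$N$.

\begin{lemma}\label{lem:approx}
Let $\tau>0$, and let $\zeta$ be a smooth function supported in one of the open
arcs $\{|x|<a\}$, $\{|x|>a\}$. In each of the following cases there are grid
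functions $\zeta_N$, supported in the same arc, with $\zeta_N\to\zeta$,
$\MD\zeta_N\to\zeta'$ and the stated property.
\begin{enumerate}
\item[(i)] If $|s|<\tau<\tau_*$ on $\supp\zeta$, then $\zeta_N=\MC w_N$ (outer
arc) or $\zeta_N=\MC^*w_N$ (inner arc), where $w_N$ is supported at the nodes of
the other group and $\|w_N\|\le e^{N\varphi(\tau)+o(N)}$.
\item[(ii)] If $|s|>\tau$ on $\supp\zeta$, then
$\|\MC\zeta_N\|+\|\MC^*\zeta_N\|\le e^{-N\varphi(\tau)+o(N)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\vartheta\in C_c^\infty(\mathbb{R})$ equal to one on $s^2(\supp\zeta)$
and supported in $(-\infty,\tau^2)$ in case~(i), in $(\tau^2,\infty)$ in
case~(ii). Put $\zeta_N=\vartheta(\MT)\zeta$. The support property, (i) and (ii)
follow from Lemmas~\ref{lem:svd} and~\ref{lem:decay}.

It remains to prove convergence. Write $\MT'=\MT[(s_N^2)']$. The matrices $\MT$
and $\MT'$ are uniformly bounded. Since translations are continuous in $L^2$,
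$z_N\to z$ implies $\MT z_N\to s^2z$ and $\MT'z_N\to(s^2)'z$. By the power
series, it also implies $e^{\imu\omega\MT}z_N\to e^{\imu\omega s^2}z$ for real
$\omega$. As $\MD\zeta\to\zeta'$, Lemma~\ref{lem:leibniz} yields
\[
\MD e^{\imu\omega\MT}\zeta=e^{\imu\omega\MT}\MD\zeta
+\imu\int_0^\omega e^{\imu r\MT}\MT'e^{\imu(\omega-r)\MT}\zeta\,\mathrm{d}r
\;\to\;\bigl(e^{\imu\omega s^2}\zeta\bigr)',
\]
with norms at most $c(1+|\omega|)$. We integrate against the Fourier transform
of $\vartheta$ and use $\vartheta(s^2)\zeta=\zeta$.\qed
\end{proof}

\section{Limit of the discrete solutions}\label{sec:limit}

We return to $d$ dimensions. The objects of Section~\ref{sec:interface} formed
with $a=a_\alpha$ are denoted by $s_\alpha$, $\tau_{*,\alpha}$,
$\varphi_\alpha$, $\Phi_\alpha$ and $\MC_\alpha$.

The mechanism is as follows. A potential supported in a pore produces a field
$\MC_\alpha v$ outside it in each direction $\alpha$. On a product of singular
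vectors these fields typically have exponentially different sizes. The largest
one can then be adjusted freely at no cost in the others. This suggests
comparing the depths of the coordinates.

\begin{definition}\label{def:caps}
The \emph{cap region} $K_\alpha$ is the union, over all $P\in\cP$ with
$\alpha\in\partial P$, of the sets
\[
\bigl\{\x\in\PUC_{P\setminus\{\alpha\}}:\ \Phi_\alpha(x_\alpha)<\gamma,\ \
\Phi_\alpha(x_\alpha)<\Phi_\beta(x_\beta)
\text{ for all }\beta\in\partial P\setminus\{\alpha\}\bigr\}.
\]
The \emph{limit medium} is
$\tL^\gamma=\diag(\chi_{\Omega_1},\dots,\chi_{\Omega_d})$, where
$\Omega_\alpha=\PUC\setminus\overline{Q\cup K_\alpha}$.
\end{definition}

The first lemma will show that no current flows in direction $\alpha$ within
$K_\alpha$.

\begin{lemma}\label{lem:vanish}
Let $\alpha\in P\subset\{1,\dots,d\}$ and $B\subset P\setminus\{\alpha\}$. Let
$z_{\beta,N}$, $\beta\in B\cup\{\alpha\}$, be grid functions bounded in $L^2$,
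with $z_{\alpha,N}\rightharpoonup z$. Suppose that
\begin{equation}\label{eq:balance}
\Bigl|\sum_{\beta\in B\cup\{\alpha\}}(z_{\beta,N},\MC_\beta v)\Bigr|
\le cN\sqrt{\eta_N}\,\|v\|
\end{equation}
for all grid functions $v$ supported in $\PUC_P$. Then $z=0$ almost everywhere
in the set of those $\x\in\PUC_{P\setminus\{\alpha\}}$ for which
$\Phi_\alpha(x_\alpha)<\gamma$ and
$\Phi_\alpha(x_\alpha)<\Phi_\beta(x_\beta)$ for all $\beta\in B$.
\end{lemma}

\begin{proof}
Almost every point of this set has an open box neighborhood
$J\subset\PUC_{P\setminus\{\alpha\}}$ and positive numbers $\tau_\alpha$,
$\tau_\beta$ such that, on $J$ and for all $\beta\in B$,
\[
|s_\alpha|<\tau_\alpha<\tau_{*,\alpha},\quad |s_\beta|>\tau_\beta,\quad
\varphi_\alpha(\tau_\alpha)<\gamma,\quad
\varphi_\alpha(\tau_\alpha)<\varphi_\beta(\tau_\beta).
\]
Let $\zeta=\prod_\nu\zeta_\nu(x_\nu)\in C_c^\infty(J)$. Approximate
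$\zeta_\alpha$ by $\MC_\alpha w_N$ as in Lemma~\ref{lem:approx}(i), the factors
with $\beta\in B$ as in Lemma~\ref{lem:approx}(ii), and the others by their nodal
values. The function $v_N=w_N\prod_{\nu\ne\alpha}\zeta_{\nu,N}$ is supported in
$\PUC_P$ and satisfies
\[
\MC_\alpha v_N\to\zeta,\qquad N\sqrt{\eta_N}\,\|v_N\|\to0,\qquad
\MC_\beta v_N\to0\quad(\beta\in B).
\]
So~\eqref{eq:balance} gives $(z,\zeta)=0$. Such products span a dense subspace
of $L^2(J)$.\qed
\end{proof}

The second lemma shows that no other part of the compatibility condition is
lost in the limit.

\begin{lemma}\label{lem:compat}
Let $u_N$ be grid functions with
$\|\chi_S\nabla_Nu_N\|+\sqrt{\eta_N}\,\|\nabla_Nu_N\|\le c$ and
$\chi_S\nabla_Nu_N\rightharpoonup\bs z$. Then there is $u\in L^2(\PUC)$ such
that $\partial_\alpha u=z_\alpha$ in $\Omega_\alpha$, in the sense of
distributions, for every $\alpha$.
\end{lemma}

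\begin{proof}
Normalize $u_N$ to have zero mean over the nodes in $\PUC_\emptyset$. We first
show that
\begin{equation}\label{eq:apriori}
\|\chi_Su_N\|\le c,\qquad\sqrt{\eta_N}\,\|u_N\|\le c,\qquad
\|\MC_\beta\chi_Pu_N\|\le cN\quad(P\in\cP,\ \beta\in\partial P).
\end{equation}
On a complete grid line, the norm of the difference quotient is at most that of
the spectral derivative, because $|e^{\imu kh}-1|\le|k|h$. All grid lines through
$\PUC_\emptyset$ lie in $S$. The discrete Poincar\'e inequality on a box
therefore bounds $\|\chi_\emptyset u_N\|$. For $\alpha\in R$, the Poincar\'e
inequality on the lines in direction $\alpha$ gives
\[
\|\chi_Ru_N\|\le c\,\|\chi_{R\setminus\{\alpha\}}u_N\|
+c\,\|(\chi_R+\chi_{R\setminus\{\alpha\}})\MD_\alpha u_N\| .
\]
If $R\notin\cP$, both blocks lie in $S$. Induction on the size of $R$ proves the
first two bounds. The third follows from the first, since on
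$\PUC_{P\setminus\{\beta\}}\subset S$ we have
$\MC_\beta\chi_Pu_N=\MD_\beta u_N-\MD_\beta\chi_{P\setminus\{\beta\}}u_N$.

Pass to a subsequence with $\chi_Su_N\rightharpoonup u$. It is enough to prove
\begin{equation}\label{eq:weak}
(z_\alpha,\zeta)=-(u,\partial_\alpha\zeta)
\end{equation}
for smooth products $\zeta=\prod_\beta\zeta_\beta(x_\beta)$ supported in the
interior of a closed box $J=\prod_\beta J_\beta\subset\Omega_\alpha$. Both sides
are $L^2$-continuous in the factors with $\beta\ne\alpha$. We may thus assume
that, for these $\beta$, the arc $J_\beta$ avoids $0$ and $\pm a_\beta$. Put
\[
R=\{\beta\ne\alpha:\ J_\beta\subset(-a_\beta,a_\beta)\},\qquad
P=R\cup\{\alpha\}.
\]
Since $J$ misses $\overline Q$, we have $R\notin\cP$. If also $P\notin\cP$, the
lines through $J$ in direction $\alpha$ lie in $S$, and~\eqref{eq:weak} follows
from the skew-symmetry of $\MD_\alpha$.

Let $P\in\cP$. Then $\alpha\in\partial P$ and
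$J_\alpha\subset\{|x|>a_\alpha\}$. Let $\y\in J$ have all $|y_\beta|$ minimal.
We can choose positive numbers $\tau_\alpha$, $\tau_\beta$ with
\[
|s_\alpha|>\tau_\alpha>|s_\alpha(y_\alpha)|\ \text{ on }\supp\zeta_\alpha,
\qquad
|s_\beta|<\tau_\beta<|s_\beta(y_\beta)|\ \text{ on }\supp\zeta_\beta,\quad
\beta\in R.
\]
Because $\y\in\PUC_R\setminus K_\alpha$, one of the following holds:
\begin{enumerate}
\item[(a)] $\varphi_\alpha(\tau_\alpha)=\infty$;
\item[(b)] $\gamma<\varphi_\alpha(\tau_\alpha)<\infty$;
\item[(c)] $\varphi_\beta(\tau_\beta)<\varphi_\alpha(\tau_\alpha)<\infty$ and
$\tau_\beta<\tau_{*,\beta}$ for some $\beta\in\partial P\setminus\{\alpha\}$.
\end{enumerate}
Approximate $\zeta_\alpha$ by Lemma~\ref{lem:approx}(ii). In case (c),
approximate $\zeta_\beta$ by $\MC_\beta^*w_N$ as in Lemma~\ref{lem:approx}(i).
For the other factors use nodal values. The product $\zeta_N$ is supported in
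$\PUC_R\subset S$, and $\zeta_N\to\zeta$,
$\MD_\alpha\zeta_N\to\partial_\alpha\zeta$. Moreover,
\[
(\chi_S\MD_\alpha u_N,\zeta_N)=-(\chi_Su_N,\MD_\alpha\zeta_N)
+(\chi_Pu_N,\MC_\alpha^*\zeta_N).
\]
In case (a), the last term vanishes for large $N$. In case (b), it tends to zero
by the second bound in~\eqref{eq:apriori}. In case (c), we move $\MC_\beta^*$
onto $\chi_Pu_N$, and the third bound in~\eqref{eq:apriori} estimates the term by
$\exp\bigl(N\varphi_\beta(\tau_\beta)-N\varphi_\alpha(\tau_\alpha)+o(N)\bigr)
\to0$. This proves~\eqref{eq:weak}.\qed
\end{proof}

As the limit medium is degenerate, we still have to check that the potentials
just obtained can be approximated by smooth ones.

\begin{lemma}\label{lem:density}
The set $\overline{Q\cup K_\alpha}\setminus(Q\cup K_\alpha)$ has measure zero.
If $u\in L^2(\PUC)$ and $\partial_\alpha u\in L^2(\Omega_\alpha)$ for every
$\alpha$, then
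$(\chi_{\Omega_\alpha}\partial_\alpha u)_{\alpha=1}^d\in\cG(\tL^\gamma)$.
\end{lemma}

\begin{proof}
Let $\Psi_\alpha=-\Phi_\alpha$ for $|x|<a_\alpha$ and $\Psi_\alpha=\Phi_\alpha$
otherwise. This is a non-decreasing function of $|x|\in[0,\pi]$. It is continuous
and strictly increasing on the compact interval where it is finite. Near each of
$0$ and $\pi$, it is either finite and continuous, or constant. Put
$b_\alpha=\sup\{x\in[0,\pi]:\Psi_\alpha(x)<\gamma\}$ and consider the elementary
sets
\[
\{|x_\beta|<a_\beta\},\qquad\{|x_\alpha|\le b_\alpha\},\qquad
\{\Psi_\alpha(x_\alpha)<-\Psi_\beta(x_\beta)\}.
\]
For $P\in\cP$ with $\alpha\in\partial P$, intersect the sets of the first kind
for $\beta\in P\setminus\{\alpha\}$, the second set, and the sets of the third
kind for $\beta\in\partial P\setminus\{\alpha\}$. Let $B_\alpha$ be the union of
$Q$ and all these intersections. For $P\subset P'$ in $\cP$ we have
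$\partial P'\subset\partial P$. Hence $B_\alpha$ consists of $Q\cup K_\alpha$ and
of some of its limit points with $|x_\alpha|=b_\alpha$. The set $B_\alpha$ is
preserved when any $|x_\beta|$ is decreased. So, within an open orthant, its
boundary meets each line parallel to the diagonal at most once. This proves the
first claim.

Call a coordinate \emph{critical} if it equals $0$ or $\pi$. The points with two
or more critical coordinates form finitely many tori of codimension two. By
truncation we may assume that $u$ is bounded. By logarithmic cut-off functions,
whose gradients tend to zero in $L^2$, we may then assume that $u$ vanishes near
these tori. By a partition of unity, we may finally assume that $u$ is supported
in a small open neighborhood $U$ of a point $\x^0$ with at most one critical
coordinate.

For small $\varepsilon\ge\delta>0$, let $V$ be the box of vectors $\y$ with
$\varepsilon<y_\beta\operatorname{sign}x^0_\beta<2\varepsilon$ in the
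non-critical coordinates of $\x^0$, and $|y_\beta|<\delta$ in the critical one.
We claim that, for $\delta=\delta(\varepsilon)$ small, a translation by
$\y\in V$ moves no point of $U$ from outside an elementary set into it. By
monotonicity, and as $U$ is small, only one case needs checking. It is that of a
set of the third kind involving the critical coordinate, near which $\Psi$ is
finite and continuous. At a point outside this set, the value of $\Psi$ in the
other coordinate exceeds $-\infty$. After the translation it is $+\infty$, or
has increased by at least some $c(\varepsilon)>0$. For small $\delta$ this
outweighs the change in the critical coordinate, and the claim follows.

The claimed property passes to unions and intersections, hence to $B_\alpha$.
As $\Omega_\alpha$ is the interior of the complement of $B_\alpha$, we get
$(\Omega_\alpha\cap U)+V\subset\Omega_\alpha$ for all $\alpha$. Let $\rho$ be a
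smooth probability density supported in $V$, and put
$u_\varepsilon(\x)=\int u(\x+\y)\rho(\y)\,\mathrm{d}\y$. This function is smooth
and, for small $\varepsilon$, supported in $U$. On $\Omega_\alpha$, the
derivative $\partial_\alpha u_\varepsilon$ is the same average of
$\chi_{\Omega_\alpha}\partial_\alpha u$. It therefore converges to
$\partial_\alpha u$ in $L^2(\Omega_\alpha)$.\qed
\end{proof}

The main result now follows by combining the three lemmas.

\begin{theorem}\label{thm:pore}
Let $d\ge2$ and let $Q$ be given by~\eqref{eq:geometry}. Let $L_N=1$ in $S$ and
$L_N=\eta_N$ in $Q$, with $\eta_N$ as in~\eqref{eq:gamma}. Let $\je^\gamma$ be
the current of the limit medium $\tL^\gamma$. Then, as $N\to\infty$ through odd
integers,
\[
\je_N\to\je^\gamma\ \text{ in }L^2(\PUC),\qquad
\tL_{\eff,N}\to\tL^\gamma_\eff .
\]
Moreover,
$\ee^0\cdot\tL^\gamma_\eff\ee^0<\ee^0\cdot\tL^{\rm por}_\eff\ee^0$ whenever
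$e^0_\alpha\ne0$ for some $\alpha\in\bigcup_{P\in\cP}\partial P$. For a box, this
is the case for every $\ee^0\ne\bs0$.
\end{theorem}

\begin{proof}
Write $\ee_N=\ee^0+\nabla_Nu_N$. Minimality gives $(\je_N,\nabla_Nv)=0$ for all
grid functions $v$, and
\begin{equation}\label{eq:energy}
\|\je_N\|^2\le(L_N\ee_N,\ee_N)=\ee^0\cdot\langle\je_N\rangle\le|\ee^0|^2,
\qquad\|\chi_Q\je_N\|\le c\sqrt{\eta_N}.
\end{equation}
Let $\je$ be the weak limit of a subsequence of $\je_N$. It vanishes in $Q$, and
testing with smooth $v$ shows that $\nabla\cdot\je=0$.

Let $P\in\cP$ and let $v$ be supported in $\PUC_P$. Then $\chi_S\MD_\beta v$
equals $\MC_\beta v$ for $\beta\in\partial P$, and vanishes for the other
$\beta$. Consequently,
\[
\Bigl|\sum_{\beta\in\partial P}(j_{\beta,N},\MC_\beta v)\Bigr|
=|(\chi_Q\je_N,\nabla_Nv)|\le cN\sqrt{\eta_N}\,\|v\| .
\]
Lemma~\ref{lem:vanish} yields $j_\alpha=0$ in $K_\alpha$. Hence
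$\je=\tL^\gamma\je$, and $\je$ is orthogonal to $\cG(\tL^\gamma)$.

On the other hand, $\chi_S\nabla_Nu_N\rightharpoonup\je-\chi_S\ee^0$.
Lemmas~\ref{lem:compat} and~\ref{lem:density} show that
$\je-\tL^\gamma\ee^0\in\cG(\tL^\gamma)$. Thus $\je=\je^\gamma$, and the whole
sequence converges weakly. By~\eqref{eq:energy} and~\eqref{eq:effective}, the
discrete energies tend to $\|\je^\gamma\|^2$ and
$\limsup\|\je_N\|\le\|\je^\gamma\|$. This proves both convergence statements.

Finally, let $\je^{\rm por}$ be the current of the physical porous medium. Then
$\tL^\gamma\je^{\rm por}\in\tL^\gamma\ee^0+\cG(\tL^\gamma)$, so that
\[
\|\je^\gamma\|^2\le\|\je^{\rm por}\|^2
-\sum_\alpha\|\chi_{K_\alpha}j^{\rm por}_\alpha\|^2 .
\]
Let $\alpha\in\partial P$ for some $P\in\cP$; then $K_\alpha$ has interior
points. The function $j_\alpha^{\rm por}$ is harmonic in the interior of $S$,
which is connected. If it vanishes in $K_\alpha$, it vanishes in $S$. Its average
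over $\PUC_\emptyset\cup\PUC_{\{\alpha\}}$, a union of complete lines, is
$e^0_\alpha$. The sum above is therefore positive if $e^0_\alpha\ne0$.\qed
\end{proof}

For a highly conducting box, it is the tangential components of the electric
field that are lost. Each has its own region,
\[
M_\beta=\bigcup_{\alpha\ne\beta}\bigl\{\x\in
\PUC_{\{1,\dots,d\}\setminus\{\alpha\}}:\
\Phi_\alpha(x_\alpha)<\min(\gamma,\Phi_\beta(x_\beta))\bigr\}.
\]
We call a field $\ee\in\ee^0+\nabla H^1(\PUC)$ \emph{admissible} if $\ee=\bs0$ in
$Q$ and $e_\beta=0$ in $M_\beta$ for every $\beta$.

\begin{theorem}\label{thm:rigid}
Let $d\ge2$ and $Q=\prod_\alpha(-a_\alpha,a_\alpha)$ with all $a_\alpha<\pi/2$.
Let $L_N=1$ in $S$ and $L_N=1/\eta_N$ in $Q$, with $\eta_N$ as
in~\eqref{eq:gamma}. Let $\ee^\gamma$ be the admissible field of least norm.
Then, as $N\to\infty$ through odd integers, $\ee_N\to\ee^\gamma$ in $L^2(\PUC)$
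and $\ee^0\cdot\tL_{\eff,N}\ee^0\to\|\ee^\gamma\|^2$.
\end{theorem}

\begin{proof}
Call a field $\ee$ \emph{recoverable} if there are
$\tilde\ee_N\in\langle\ee\rangle+\cE_N$ with $\tilde\ee_N\to\ee$ and
$\|\chi_Q\tilde\ee_N\|\le o(1)\sqrt{\eta_N}$. This property is preserved by
linear combinations and, by a diagonal argument, by $L^2$-limits of fields with
a common mean. In Steps 1--3 we show that every admissible field is recoverable.

\emph{Step 1: smoothing.}
Write the field as $\nabla U$, where $U-\ee^0\cdot\x$ is periodic and $U=0$ in
$Q$. Since $a_\alpha<\pi/2$, the depth $\Phi_\alpha$ is finite exactly on a
compact arc that contains $[-a_\alpha,a_\alpha]$ and not $\pi$, and it is
continuous there. So the map
$\x\mapsto(x_\alpha-\varepsilon\sin x_\alpha)_\alpha$ sends $\overline Q$ into
$Q$, and the closure of $Q\cup M_\beta$ into the interior of this set. Composing
$U$ with this map and mollifying, we may assume that $U$ is smooth, that $U=0$
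near $\overline Q$, and that $\partial_\beta U=0$ near $\overline{M_\beta}$.

Let $\theta_\alpha$ be smooth and zero near $[-a_\alpha,a_\alpha]$, with
$\theta_\alpha(x)-x$ periodic. The field $\nabla\theta_\alpha(x_\alpha)$
satisfies all the constraints, so admissible fields exist. It is recovered by
dividing its nodal values by the mean of the nodal values of $\theta_\alpha'$.
Subtracting $\sum_\alpha e_\alpha^0\theta_\alpha(x_\alpha)$, we may assume that
$U$ is periodic.

\emph{Step 2: reduction to products.}
Let $\omega_\beta$ be a smooth map of the circle into a small neighborhood of
$[-a_\beta,a_\beta]$ that is the identity on this interval. Let $U_\alpha$ arise
from $U$ by substituting $\omega_\beta(x_\beta)$ for $x_\beta$ for all
$\beta\ne\alpha$. For some $r>0$, we have $U_\alpha=0$ when
$|x_\alpha|\le a_\alpha+2r$. Also, $\partial_\beta U_\alpha=0$ when
$|x_\beta|<a_\beta$ and $x_\alpha$ is within distance $r$ of an outer point of
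depth less than $\min(\gamma,\Phi_\beta(x_\beta))$. The function
$U-\sum_\alpha U_\alpha$ vanishes on all axis-parallel lines through $Q$, so the
discrete gradient of its nodal values vanishes in $Q$. It remains to treat
$U_\alpha$.

A partition of unity in $x_\alpha$ alone preserves the constraints on
$U_\alpha$. So we may assume that, on the support of $U_\alpha$, the coordinate
$x_\alpha$ lies in the interior of a closed arc $J\subset\{|x|\ge a_\alpha+r\}$
of length at most $r/2$. With $y=\min_J|x|$, put $\mu=\Phi_\alpha(y)$ and
$\mu'=\Phi_\alpha(y-r/2)$. We distinguish two cases:
\begin{enumerate}
\item[(a)] $\mu=\infty$ or $\mu>\gamma$;
\item[(b)] $\mu<\infty$ and $\mu\le\gamma$. Then $\mu'<\mu$, and for
$\beta\ne\alpha$ we have $\partial_\beta U_\alpha=0$ whenever $x_\beta$ lies in
$Z_\beta=\{|x|<a_\beta:\Phi_\beta(x)>\mu'\}$.
\end{enumerate}
The function $U_\alpha$ belongs to the Hilbert tensor product of $H^1_0(J)$ and
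of periodic spaces $H^1$, restricted in case (b) by the condition $w'=0$ on
$Z_\beta$. The norm of this product dominates that of $H^1(\PUC)$. It thus
suffices to recover the gradients of smooth products
$\zeta(x_\alpha)\prod_{\beta\ne\alpha}w_\beta(x_\beta)$, with $\zeta$ supported
in the interior of $J$. In case (b) we may assume, again by density, that
$w_\beta'$ vanishes near $\overline{Z_\beta}\cup\{0,\pm a_\beta\}$.

\emph{Step 3: recovery of products.}
Lemma~\ref{lem:approx}(ii) provides outer approximations $\zeta_N$ with
$\|\chi_\inn\MD\zeta_N\|\le e^{-N\mu+o(N)}$. In case (a), the discrete gradient
of $\zeta_N\prod_\beta w_\beta$ is already a recovering sequence.

For case (b), let $\MH z$ denote the zero-mean solution of
$\MD\MH z=z-\langle z\rangle\chi_\out/\langle\chi_\out\rangle$. The operators
$\MH$ and $\MD\MH$ are uniformly bounded, and $\chi_\inn\MD\MH=\chi_\inn$. By
Lemma~\ref{lem:approx}(i), there are outer functions $k_{\beta,N}$ with
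$\chi_\inn\MD k_{\beta,N}\to\chi_\inn w_\beta'$ and
$\|k_{\beta,N}\|\le e^{N\mu'+o(N)}$. Put
\[
f_N=\zeta_N-\MH\chi_\inn\MD\zeta_N,\qquad
w_{\beta,N}=w_\beta+\MH\chi_\inn\MD(k_{\beta,N}-w_\beta).
\]
These converge to $\zeta$ and $w_\beta$, together with their discrete
derivatives, and
\[
\chi_\inn\MD f_N=0,\qquad\|\chi_\inn f_N\|\le e^{-N\mu+o(N)},\qquad
\chi_\inn\MD w_{\beta,N}=\chi_\inn\MD k_{\beta,N}.
\]
Hence the discrete gradient of
\[
f_N\prod_{\beta\ne\alpha}w_{\beta,N}
-\sum_{\beta\ne\alpha}(\chi_\inn f_N)\,k_{\beta,N}
\prod_{\nu\ne\alpha,\beta}w_{\nu,N}
\]
vanishes at every node in $Q$. The discrete gradient of the sum has norm at most
$e^{N(\mu'-\mu)+o(N)}\to0$, so we have found a recovering sequence.

\emph{Step 4: conclusion.}
Recovering $\ee^\gamma$ gives
$\limsup(L_N\ee_N,\ee_N)\le\|\ee^\gamma\|^2$. In particular, $\ee_N$ is bounded
and $\|\chi_Q\ee_N\|\le c\sqrt{\eta_N}$. For every grid function $v$ we have
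$(e_{\beta,N},\MD_\alpha v)=(e_{\alpha,N},\MD_\beta v)$. So any weak limit $\ee$
of a subsequence is curl-free; it has mean $\ee^0$ and vanishes in $Q$. For $v$
supported in $Q$, the same identity gives
\[
|(e_{\beta,N},\MC_\alpha v)-(e_{\alpha,N},\MC_\beta v)|
\le cN\sqrt{\eta_N}\,\|v\| .
\]
By Lemma~\ref{lem:vanish} with $B=\{\beta\}$, the field $\ee$ is admissible.
Since $\|\ee_N\|^2\le(L_N\ee_N,\ee_N)$, weak lower semicontinuity gives
$\ee=\ee^\gamma$ and the convergence of both the norms and the energies.\qed
\end{proof}

\section{Example}\label{sec:example}

Consider first a square or cubic void, with all $a_\alpha=a$ and
$\gamma=\infty$. For an outer $x_\alpha$ and an inner $x_\beta$, the condition
$\Phi(x_\alpha)<\Phi(x_\beta)$ is equivalent to $|s(x_\alpha)|<|s(x_\beta)|$,
because the latter inequality forces $|s(x_\alpha)|\le\tau_*$. The void and its
caps therefore fill the set
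\[
\{\x:\ \cos x_\alpha+\cos x_\beta>2\cos a\ \text{ for all }\alpha\ne\beta\},
\]
as announced in~\eqref{eq:curve}. After rescaling by $a\to0$, the conditions
become $x_\alpha^2+x_\beta^2<2$. A small square is thus completed to its
circumscribed disc, and a small cube to the intersection of its three
circumscribed cylinders.

For finite $\gamma$, the caps are cut off at depth $\gamma$. From
$\int_0^1\arcosh(1/y)\,\mathrm{d}y=\pi/2$ we get $\varphi(\tau)\sim\tau/\sin a$
as $\tau\to0$, so near the interface the depth is asymptotic to the distance.
The thickness of the limiting caps is therefore $\gamma+o(\gamma)$ as
$\gamma\to0$. For $\eta_N=e^{-2\gamma N}$, the length $\gamma$ amounts to
$\ln(1/\eta_N)/(4\pi)$ voxels.

We now take $d=2$, $a=\pi/2$ and $\gamma=\infty$. These are the square voids of
volume fraction $1/4$, whose effective conductivity is $1/\sqrt3$ by Obnosov's
formula~\cite{Obnosov99}. By symmetry, $\tL^\infty_\eff=L_*\bs I$. We bound
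$L_*$ from both sides, using $\ee^0=(1,0)$. On the quarter cell $(0,\pi)^2$,
introduce $X=x_1/\pi$ and $Z=1-x_2/\pi$. The medium is intact for $Z<X$. It
conducts only in the $X$-direction for $X<Z<1/2$, and only in the $Z$-direction
for $1/2<X<Z$. Let $\ell=\ln2$. The trial fields below are extended to the cell
by reflections.

For the lower bound, take the current $\bs k$ with $(X,Z)$-components $(2,0)$ for
$X,Z<1/2$ and $(1/X,Z/X^2)$ for $X>1/2$, $Z<X$, and zero elsewhere. It is
divergence-free, $\tL^\infty\bs k=\bs k$, $\langle k_1\rangle=1$ and
$\|\bs k\|^2=1+4\ell/3$. Hence $(\je^\infty,\bs k)=1$, and
$L_*\ge1/(1+4\ell/3)$.

For the upper bound, take the potential $U=2X$ for $X\le1/2$. For $X>1/2$, put
$t=\ln2X$, $y=\min(Z/X,1)$, $b(t)=2t(\ell-t)$ and
\[
U=1+t+\frac23\int_0^tb(r)\,\mathrm{d}r+b(t)\Bigl(y^2-\frac13\Bigr).
\]
This Lipschitz function equals $0$ at $X=0$ and $V=1+\ell+2\ell^3/9$ at $X=1$.
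Its energy in the limit medium is
\begin{align*}
W&=1+\int_0^\ell\!\!\int_0^1\bigl[(U_t-yU_y)^2+U_y^2\bigr]\,
\mathrm{d}y\,\mathrm{d}t\\
&=1+\ell+\frac1{45}\int_0^\ell(4b'^2+76b^2)\,\mathrm{d}t
=1+\ell+\frac{16}{135}\ell^3+\frac{152}{675}\ell^5 ,
\end{align*}
and $L_*\le W/V^2$. Evaluating both bounds, we obtain from
Theorem~\ref{thm:pore}
\[
0.519<\lim_{N\to\infty,\ N\text{ odd}}(\tL_{\eff,N})_{11}<0.567
<\frac1{\sqrt3}=0.577\ldots
\]

\section{Conclusions}\label{sec:conclusions}

For scalar conduction on odd grids, we have identified the limit of the
Moulinec--Suquet scheme at infinite and exponentially large contrast in a class
of axis-parallel geometries. The findings can be summarized in three points.

\begin{enumerate}
\item For box-shaped pores, channels and strut lattices, the discrete currents
converge strongly. The limit solves a local cell problem, but for an anisotropic
medium that is not the one in the image. The same is true of the electric field
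around a highly conducting box with edges shorter than half the period.

\item The limit medium is obtained by comparing the explicit
depths~\eqref{eq:phi} of the coordinates with each other and with the contrast
exponent $\gamma$. These depths are the decay rates of the singular values by
which the spectral derivative couples the phases.

\item The limit is a property of the minimization problem~\eqref{eq:discrete}.
No choice of reference medium, solver or preconditioner changes it, as long as
that problem is solved exactly.
\end{enumerate}

We make no claim about truncated iterations or floating-point arithmetic, which
need not resolve exponentially small singular values. We have also not
identified the limit for curved inclusions, such as the sphere considered
in~\cite{VZM11}, or for elasticity. For a curved inclusion the matrix $\MT$
changes from one grid line to the next, and the product structure used here is
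lost.

\end{document}
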